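# Restrictions of quantum exponential models to classical observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connection by an open exponential arc is stable under classical conditioning. We determine how much of it survives when the ambient algebra is noncommutative. For the algebra of an ergodic equivalence relation of type III$_\lambda$, $0<\lambda\le1$, we compute the restriction to the diagonal of the maximal exponential model at a diagonal state, and that of its bounded perturbations. On an infinite space, no other type gives these answers for every reference density. For these types, two densities extend to exponentially connected states if and only if both Kullback–Leibler divergences are finite. We also show that, along noncommutative filtrations with separable predual and connected endpoints, the possible sets of connection times are exactly the $F_\sigma$ sets with countably many points removed that contain both endpoints.

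## 1. Introduction

The maximal exponential model $\mathcal E(p)$ at a positive density $p$ was introduced by Pistone and Sempi [11] and described through open exponential arcs by Cena and Pistone [2]. Santacroce, Siri and Trivellato [12] proved that $q\in\mathcal E(p)$ exactly when $q/p\in L^{1+\varepsilon}(p)$ and $p/q\in L^{1+\varepsilon}(q)$ for some $\varepsilon>0$. They drew two consequences. First, both divergences between $p$ and $q$ are finite, although the converse fails (Corollary 4.8 and Counterexample 4.9 of [12]). Second, a density martingale connected to its initial value at some time is connected to it at all earlier times (Proposition 4.15 of [12]).

Exponential models of quantum states go back to the bounded perturbations of Araki [1], and were given manifold structures by Streater [13] and Jenčová [7]. The manifold of [7] is invariant under sufficient channels. For general channels, the closest result we know is that of Mosonyi and Ogawa [9]: beyond the endpoints of an exponential arc of matrices, the normalizing constant does not obey the data processing inequality. Since all invertible density matrices of a given size are connected, this does not say whether connection can be lost, or what remains of it.

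In this paper we answer both questions. Let $A=L^\infty(\mu)$ be the diagonal of the algebra of an ergodic equivalence relation of type III$_\lambda$, $0<\lambda\le1$. The basic example is an infinite chain of independent, identically biased spins. We extend $p$ canonically to a state, take all states connected to it, and restrict them to $A$. With $\ell=\log(q/p)$, the densities $q$ obtained are exactly those in the last column below. The middle column restates Theorems 4.7 and 4.11 of [12].

| Relation | Within $A$ | Restricted from the larger algebra |
|---|---|---|
| Open exponential arc | $\ell^-\in L^{\Phi_1}(p),\ \ell^+\in L^{\Phi_1}(q)$ | $\ell^-\in L^{\Phi_1}(p),\ \ell^+\in L^1(q)$ |
| Bounded perturbation | $\ell^-\in L^\infty,\ \ell^+\in L^\infty$ | $\ell^-\in L^\infty,\ \ell^+\in L^2(q)$ |

Thus one half of each classical condition is preserved, while the other drops to a single moment. If the extension of $p$ may also be chosen, only the finiteness of the two divergences is left of exponential connection. In this setting Corollary 4.8 of [12] therefore has an exact converse.

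We then turn to time evolution, where Proposition 4.15 of [12] fails badly. A martingale of states may be connected to its initial value precisely at the rational times, or at the irrational ones, apart from the endpoints. We characterize all the sets of times which occur.

Section 2 recalls the tools from operator algebras, and Section 3 defines exponential connection of states. Restrictions are characterized in Section 4.1 and time evolution is treated in Section 4.2. Section 4.3 shows that the assumptions on the type and on the commutativity of $A$ are needed. Two lemmas from ergodic theory are proved in the Appendix.

## 2. Preliminaries on states and relative entropy

Let $(\mathcal X,\mathcal F,\mu)$ be a standard probability space and $\mathcal P$ the set of a.s. positive densities. We write $P=p\cdot\mu$, $Q=q\cdot\mu$, $\ell=\log(q/p)$ and $\Phi_1=\cosh-1$, and we denote the Kullback–Leibler divergence by $D$. Positive constants $c,C$ may change from line to line.

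Throughout, $M$ is a von Neumann algebra with separable predual, in standard form with conjugation $J$. States and conditional expectations are normal, and subalgebras are unital. The states $\varphi,\psi$ are faithful, while $\omega$ need not be. We denote by $\xi_\psi$ the vector of $\psi$ in the natural cone and by $\sigma^\varphi$ the modular group. We put $u\varphi u^*=\varphi(u^*\cdot u)$.

Let $m$ be the spectral measure of the relative modular operator $\Delta_{\varphi,\psi}$ at $\xi_\psi$. In the commutative case it is the law of $p/q$ under $Q$. We have $\int\tau\,dm=1$, and the relative entropy is $S(\psi\|\varphi)=-\int\log\tau\,dm$. For the following facts see Araki [1], Ohya and Petz [10, Chapters 5 and 12] and Hiai [5, Theorem 4.1].

**(S1)** $S$ is jointly convex and lower semicontinuous, and $\omega\le C\varphi$ implies $S(\omega\|\varphi)\le\log C$. Both $S$ and $\int(\tau+a)^{-1}dm$, $a>0$, decrease under restriction to a subalgebra. Along an increasing family of subalgebras generating $M$, the restricted entropies converge to $S$.

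**(S2)** If $E:M\to N$ is a conditional expectation and $\varphi=\varphi\circ E$, then
$$S(\omega\|\varphi)=S(\omega|_N\|\varphi|_N)+S(\omega\|\omega\circ E).$$

**(S3)** For $h=h^*\in M$, the perturbed functional $\varphi^h$ is the analogue of $\exp(\log\varphi+h)$. It depends norm-continuously on $h$. Its Connes cocycle relative to $\varphi$ is the solution of $\dot\Gamma_t=i\Gamma_t\sigma_t^\varphi(h)$, $\Gamma_0=1$. Moreover,
$$S(\omega\|\varphi^h)=S(\omega\|\varphi)-\omega(h),\qquad(\varphi^h)^k=\varphi^{h+k},\qquad\log\Delta_{\varphi^h,\psi}=\log\Delta_{\varphi,\psi}+h.$$
The Gibbs inequality $\omega(h)\le S(\omega\|\varphi)+\log\varphi^h(1)$ holds, with equality at $\omega=\varphi^h/\varphi^h(1)$. If $h$ is entire analytic for $\sigma^\varphi$, then $\varphi^h\le C\varphi$.

Given a faithful conditional expectation $E:M\to A=L^\infty(\mu)$, the *canonical extension* of a density $p$ is $\hat p=\mathbb E_p\circ E$. If $\ell$ is bounded, then $\hat q=\hat p^{\,\ell}$.

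Our examples of such inclusions are those of Feldman and Moore [4]; see also [14, Chapter XIII]. Let $\mathcal R$ be an ergodic nonsingular Borel equivalence relation on $\mathcal X$ with countable classes. A *partial transformation* is a Borel bijection $\gamma$ between subsets of $\mathcal X$ whose graph lies in $\mathcal R$. The cocycle $c_p$ is defined by $P(\gamma B)=\int_Be^{c_p(\gamma x,x)}dP(x)$. It satisfies
$$c_p(y,x)=c_1(y,x)+\log p(y)-\log p(x).$$

The algebra $M=L(\mathcal R)$ acts in standard form on $L^2(\mathcal R)$ and has a faithful conditional expectation onto $A$. For real $f\in A$, the operators $f$, $JfJ$ and $\log\Delta_{\hat p}$ multiply by $f(y)$, $f(x)$ and $c_p(y,x)$, respectively. Each partial transformation is implemented by a partial isometry $v_\gamma\in M$, and
$$\sigma_t^{\hat p}(f)=f,\qquad\sigma_t^{\hat p}(v_\gamma)=v_\gamma\,e^{itc_p(\gamma\,\cdot,\,\cdot)}.\tag{1}$$

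Either $\mathcal R$ preserves a $\sigma$-finite measure equivalent to $\mu$, or it is of type III$_\lambda$ for some $\lambda\in[0,1]$.

**Example 2.1.** If $\mathcal X$ is countable and $\mathcal R=\mathcal X^2$, then $M=B(\ell^2(\mathcal X))$ and $\hat p$ is a diagonal density operator.

For $0<\lambda<1$, take instead $\mathcal X=\{0,1\}^{\mathbb N}$ with the product of the laws $(1,\lambda)/(1+\lambda)$, and let $\mathcal R$ relate sequences that differ at finitely many sites. This relation is of type III$_\lambda$. Then $M$ is the infinite tensor product of $2\times2$ matrix algebras in the product state $\hat1$. We call it the *spin chain*.

## 3. Exponential arcs of states

For invertible density matrices, the Gibbs inequality gives
$$\log\operatorname{Tr}e^{(1-\theta)\log\varphi+\theta\log\psi}=\sup_\omega\{(\theta-1)S(\omega\|\varphi)-\theta S(\omega\|\psi)\};$$
see [9]. An open arc requires this normalizing constant to be finite for some $\theta>1$ and some $\theta<0$. The right-hand side allows us to express that requirement on any algebra.

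**Definition 3.1.** We write $\psi\prec\varphi$ if there is $C$ such that
$$S(\omega\|\varphi)\le C\,(S(\omega\|\psi)+1)\quad\text{for every state }\omega.$$
The states are *connected by an open exponential arc* if $\psi\prec\varphi$ and $\varphi\prec\psi$. We denote by $\mathcal E(\varphi)$ the set of states connected to $\varphi$, and by $\mathcal B(\varphi)$ the set of states of the form $\varphi^h$ with $h=h^*\in M$.

Both sets are equivalence classes, and $\mathcal B(\varphi)\subseteq\mathcal E(\varphi)$ by (S3). Both relations are preserved when the two states are conjugated by the same unitary. Together with Theorem 4.7 of [12], the next result shows that the definition agrees with the classical one.

**Proposition 3.2.** *On $L^\infty(\mu)$, $q\prec p$ if and only if $\ell^+\in L^{\Phi_1}(q)$, that is, $q/p\in L^{1+\varepsilon}(p)$ for some $\varepsilon>0$.*

*Proof.* For a density $r$ we have $D(r\|p)\le D(r\|q)+\mathbb E_r\ell^+$ and $\varepsilon\,\mathbb E_r\ell^+\le D(r\|q)+\log\mathbb E_qe^{\varepsilon\ell^+}$. This proves sufficiency.

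Conversely, testing $q\prec p$ on $Q(\cdot\,|B)$ gives $Q(B)\le eP(B)^{1/C}$. Since $P(\ell>t)\le e^{-t}$, we get $Q(\ell>t)\le e^{1-t/C}$. ∎

By (S2), $q\in\mathcal E(p)$ if and only if $\hat q\in\mathcal E(\hat p)$. We will leave the commutative algebra by means of the following standard observation.

**Lemma 3.3.** *Let $u\in M$ be a unitary such that $t\mapsto\sigma_t^\varphi(u)$ is differentiable in norm. Then $u\varphi u^*=\varphi^h$, where $h=-iu\,\frac d{dt}\sigma_t^\varphi(u^*)|_{t=0}$.*

*Proof.* Differentiating $\sigma_t^\varphi(uu^*)=1$ shows that $h=h^*$. The cocycle of $u\varphi u^*$ relative to $\varphi$ is $u\sigma_t^\varphi(u^*)$, and it solves the differential equation in (S3). ∎

## 4. Main results on restrictions of exponential models

### 4.1. Characterizations

For $p\in\mathcal P$, define
$$\mathcal D_1(p)=\{q\in\mathcal P:\ \ell^-\in L^{\Phi_1}(p),\ \ell^+\in L^1(q)\},$$
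$$\mathcal D_2(p)=\{q\in\mathcal P:\ \ell^-\in L^\infty,\ \ell^+\in L^2(q)\}.$$
Note that $\ell^-$ always has all moments under $Q$, because $\mathbb E_qe^{\ell^-}\le2$. We begin with necessary conditions, which hold in any algebra containing $A$.

**Proposition 4.1.** *Let $\varphi,\psi$ restrict to $p,q$ on $A\subseteq M$.*

(i) *If $\psi\in\mathcal E(\varphi)$, then $\ell\in L^1(q)$. If $\psi\in\mathcal B(\varphi)$, then $\ell\in L^2(q)$.*

(ii) *If in addition $\varphi=\hat p$, then $q\in\mathcal D_1(p)$ in the first case and $q\in\mathcal D_2(p)$ in the second.*

*Proof.* (i) Taking $\omega=\psi$ in Definition 3.1 gives $D(q\|p)\le S(\psi\|\varphi)\le C$.

If $\psi=\varphi^h$, then $(\log\Delta_{\varphi,\psi})\xi_\psi=-h\xi_\psi$ by (S3). Hence $\int\log^2\tau\,dm\le\|h\|^2$. Put
$$g(\tau)=\int_0^1\frac{\log(1/a)}{\tau+a}\,da,\qquad y=\log^+(1/\tau).$$
Splitting the integral at $\min(\tau,1)$ gives $y^2/4\le g(\tau)\le y^2/2+y+1$. By (S1),
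$$\tfrac14\mathbb E_q(\ell^+)^2\le\mathbb E_q\,g(p/q)\le\int g\,dm\le\tfrac12\|h\|^2+\|h\|+1.$$

(ii) For every density $r$,
$$D(r\|q)\le S(\hat r\|\psi)\le C(S(\hat r\|\hat p)+1)=C(D(r\|p)+1).$$
Thus $p\prec q$, which means $\ell^-\in L^{\Phi_1}(p)$. If $\psi=\hat p^{\,h}$, the same argument gives $D(r\|q)\le D(r\|p)+\|h\|$. Testing on $P(\cdot\,|B)$ yields $Q(B)\ge e^{-\|h\|}P(B)$ for all $B$. ∎

The converse rests on two lemmas. The first is proved in the Appendix.

**Lemma 4.2.** *Let $\mathcal R$ be of type III$_\lambda$, $0<\lambda\le1$, and let $p\in\mathcal P$. There is $C$ such that any non-null set $B$ is mapped onto any non-null set $B'$, up to null sets, by a partial transformation $\gamma$ with*
$$|c_p(\gamma x,x)-\log(P(B')/P(B))|\le C.$$

The second prescribes the diagonal of a positive operator, as in the theorem of Horn [6]. Here we need a single reflection whose entries are under control.

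**Lemma 4.3.** *Let $\Lambda\subseteq\mathbb N_0$ contain $0$ and at least one other point, and let $(y_j)_{j\in\Lambda}$ be positive and summable. For $j\ne0$ let $0<r_j\le\min(y_j/2,y_0/4)$, and define $r_0$ by $\sum r_j=\sum y_j$. Then there is a unit vector $w\in\ell^2(\Lambda)$, depending measurably on the data, such that $|w_j|^2\le y_j/y_0$ and*
$$(u\operatorname{diag}(r)\,u)_{jj}=y_j\quad\text{for all }j,\qquad\text{where }u=1-2ww^*.$$

*Proof.* Put $\Sigma=\sum_{j\ne0}(y_j-r_j)=r_0-y_0>0$ and
$$F(z)=\sum_j\frac{y_j-r_j}{4(z-r_j)},\qquad r_0/2\le z<r_0.$$
For $j\neq0$ we have $z-r_j\ge y_0/4+\Sigma/2$, and the term $j=0$ equals $\Sigma/(4(r_0-z))$. So all terms are positive, $F$ is convex and continuous, $F(r_0/2)<\frac12+\frac12$, and $F(z)\to\infty$ as $z\uparrow r_0$. Hence $F(z)=1$ has a unique solution, which is measurable in the data.

Let $w_j$ be the square root of the $j$th term at this solution. Then $\|w\|=1$ and $w_j^2\le y_j/y_0$. Since $\sum w_j^2(z-r_j)=\frac14\sum(y_j-r_j)=0$, we have $\sum r_jw_j^2=z$. The $j$th diagonal entry is therefore $r_j-4r_jw_j^2+4zw_j^2=y_j$. ∎

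We can now prove that Proposition 4.1 is optimal.

**Theorem 4.4.** *Let $M=L(\mathcal R)$ and $p\in\mathcal P$. Assume one of the following:*

(a) *$\mathcal R$ is of type III$_\lambda$ with $0<\lambda\le1$;*

(b) *$\mathcal X$ consists of infinitely many atoms, $M=B(\ell^2(\mathcal X))$, and $\sum_xP(\{x\})^\beta<\infty$ for some $\beta\in(0,1)$.*

*Then*
$$\mathcal E(\hat p)|_A=\mathcal D_1(p),\qquad\mathcal B(\hat p)|_A=\mathcal D_2(p).$$

*Proof.* By Proposition 4.1, it suffices to extend a given $q\in\mathcal D_s(p)$, $s\in\{1,2\}$, to a state in the corresponding model.

*Step 1: a partition.* In case (b), let $(X_j)_{j\in\Lambda}$ be the points of $\mathcal X$. In case (a), choose $X_0$ with $0<P(X_0)<1$ inside a set $\{k\le\ell<k+1\}$. Let the other $X_j$ be the non-null sets among $\{j-1\le\ell^+<j\}\setminus X_0$, $j\ge1$. Put
$$a_j=P(X_j),\qquad H_j=\log(1/a_j),\qquad b_j=\int_{X_j}e^{\ell^+}dP.$$
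In case (a), $a_j\le e^{1-j}$. So in both cases $\sum a_j^\beta<\infty$ for some $\beta\in(0,1)$. Also, $\sum b_j\le2$, and $|\log(b_j/a_j)-\ell^+|\le1$ on $X_j$. We claim that
$$\sum_jb_jH_j^s<\infty.\tag{2}$$

Fix $\beta'\in(\beta,1)$. The indices with $b_j\le a_j^{\beta'}$ contribute at most $C\sum a_j^\beta$. For the others, $(1-\beta')H_j\le\log(b_j/a_j)$. They contribute at most $C\,\mathbb E_p[e^{\ell^+}(1+\ell^+)^s]$, which is finite because $\ell^+\in L^s(q)$.

*Step 2: a matrix picture.* There are partial transformations $\gamma_j:X_0\to X_j$, with $\gamma_0$ the identity, such that $|c_p(\gamma_jx,x)-\log(a_j/a_0)|\le C$. This is Lemma 4.2 in case (a), and is trivial in case (b).

Identify $\gamma_jx$ with $(x,j)\in X_0\times\Lambda$, and put $\nu=P(\cdot\,|X_0)$. Let $p_0$ be the density of $\nu\otimes(a_j)$. Then $\log(p_0/p)$ is bounded, so $\varphi=\hat p_0$ belongs to $\mathcal B(\hat p)$.

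The algebra $N$ generated by $A$ and the $v_{\gamma_j}$ is $L^\infty(\nu)\,\bar\otimes\,B(\ell^2(\Lambda))$. We regard its elements as fields of matrices over $X_0$, the diagonal fields forming $A$. Since $E$ is $A$-bimodular, it acts on $N$ by taking the diagonal. By (1), $\sigma_t^\varphi$ acts on $N$ as conjugation by $e^{-itH}$, where $H=\operatorname{diag}(H_j)\geq0$.

*Step 3: the extension.* Let $y_j(x)$ be the density of $Q$ on $X_0\times\{j\}$ with respect to $\nu$. Then $0<y_j\le Cb_j$ and $y_0\ge c$. For $j\ne0$ put $r_j=\varepsilon\min(y_j,a_j)$, with $\varepsilon=\min(1/2,c/4)$. Applying Lemma 4.3 at each $x$ gives a self-adjoint unitary $u=1-2ww^*\in N$ with
$$|w_j(x)|^2\le Cb_j.\tag{3}$$

Let $q_0$ be the density of the probability measure which equals $r_j\cdot\nu$ on $X_0\times\{j\}$, and define $\psi=u\hat q_0u$. By Lemma 4.3, $\psi|_A=q$.

Off $X_0$ we have $q_0=\varepsilon\min(q,p_0)$, while $c\le r_0\le C$. Thus $q_0/\min(p_0,q)$ is bounded above and away from zero. The assumption on $\ell^-$ now gives $\hat q_0\in\mathcal E(\varphi)$ if $s=1$, and $\hat q_0\in\mathcal B(\varphi)$ if $s=2$. The same relation holds between $\psi$ and $u\varphi u$. It remains to compare $u\varphi u$ with $\varphi$.

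*Step 4: the case $s=2$.* By (2), (3) and dominated convergence, $t\mapsto e^{-itH}w(x)$ is differentiable in $\ell^2$, uniformly in $x$. Hence $t\mapsto\sigma_t^\varphi(u)$ is differentiable in norm, and $u\varphi u\in\mathcal B(\varphi)$ by Lemma 3.3.

*Step 5: the case $s=1$.* Let $\Pi_n$ project onto the coordinates $j\le n$. For large $n$, let $w^{(n)}=\Pi_nw/\|\Pi_nw\|$ and let $u_n$ be the corresponding reflection. By (2) and (3), $u_n\to u$ in norm and $\|H^{1/2}w^{(n)}\|\le K$, uniformly in $n$ and $x$.

Lemma 3.3 gives $u_n\varphi u_n=\varphi^{h_n}$ with $h_n=H\Pi_n-u_nH\Pi_nu_n$. For $\zeta\in\ell^2(\Lambda)$,
$$\|(H\Pi_n)^{1/2}u_n\zeta\|\le\|(H\Pi_n)^{1/2}\zeta\|+2K\|\zeta\|,$$
so $-h_n\le H\Pi_n+8K^2$. On the other hand, the Gibbs inequality gives
$$(1-\beta)\,\omega(H\Pi_n)\le S(\omega\|\varphi)+\log\sum_ja_j^\beta.\tag{4}$$
By lower semicontinuity and (S3),
$$S(\omega\|u\varphi u)\le\liminf_n\,[S(\omega\|\varphi)-\omega(h_n)]\le C(S(\omega\|\varphi)+1).$$
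Since $u^2=1$, replacing $\omega$ by $u\omega u$ gives the inequality with $\varphi$ and $u\varphi u$ exchanged. Thus $u\varphi u\in\mathcal E(\varphi)$. ∎

When no extension is prescribed in advance, the conditions on $\ell^-$ disappear.

**Theorem 4.5.** *Let $M=L(\mathcal R)$ with $\mathcal R$ of type III$_\lambda$, $0<\lambda\le1$, and let $(p_i)$ be a finite or countable family in $\mathcal P$. The following statements are equivalent:*

(i) *the $p_i$ extend to states in a single model $\mathcal E(\varphi)$ on some algebra containing $A$;*

(ii) *they do so on $M$;*

(iii) *$D(p_i\|p_j)<\infty$ for all $i,j$.*

*The same holds for $\mathcal B(\varphi)$, with (iii) replaced by $\log(p_i/p_j)\in L^2(p_i)$ for all $i,j$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Proposition 4.1.

Suppose that $\log(p_i/p_j)\in L^s(p_i)$ for all $i,j$. By dominated convergence, choose $C_j\ge1$ such that
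$$\|\log^+(p_i/(C_jp_j))\|_{L^s(p_i)}\le2^{-j}\quad\text{for }i\le j.$$
Put $r=\inf_jC_jp_j$. Then
$$\log^+(p_i/r)\le\sum_j\log^+(p_i/(C_jp_j))\in L^s(p_i).$$
In particular $r>0$ a.s., and $r$ can be normalized to some $p\in\mathcal P$. Each $p_i/p$ is bounded away from zero, so $p_i\in\mathcal D_s(p)$. Theorem 4.4 gives (ii). ∎

**Remark 4.6.** The first part of Theorem 4.5 also holds for the components of Jenčová's manifold. These are the sets $\{\varphi^h\}$, where $h$ ranges over the completion of the self-adjoint part of $M$ in the Luxemburg norm of $\frac12(\varphi^h(1)+\varphi^{-h}(1))-1$. The map $h\mapsto\varphi^h$ is continuous, and relative entropies within a component are finite [7, Section 3].

In Step 5, (2) and (3) give $\|H^{1/2}(u_k-u_n)\|\to0$. Hence $\pm(h_k-h_n)\le\eta_n(1+H\Pi_k)$ for $k\ge n$, with $\eta_n\to0$. By (4) and the equality case of the Gibbs inequality, $(h_n)$ is Cauchy in that norm. So $u\varphi u$ lies in the component of $\varphi$. In the proof of Theorem 4.5, $\ell^-$ is bounded, so each extension is a bounded perturbation of such a state.

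**Example 4.7.** Identify $[0,1]$, as a measure space, with the configuration space of the spin chain. Let $q\notin\mathcal E(1)$ be the density of Counterexample 4.9 in [12]. Its $n$th interval has length $1/(n(n+1))$ and mass $C/n^3$. In the rescaled coordinate $z\in(0,1]$ of that interval, $q=Cn^{-2}z^{-n/(n+1)}$. Hence $q^{-1/4}$ is integrable.

Under $Q$ conditioned on the interval, $\log q-\log(C/n^2)$ is exponential with mean $n$. Thus $\log q\in L^1(q)\setminus L^2(q)$. It follows that $q$ is the restriction of a state in $\mathcal E(\hat1)$, while no extensions of $1$ and $q$ differ by a bounded perturbation.

### 4.2. Exponential models and time evolution of states

A *filtration* of $(M,\varphi)$ is an increasing family $(M_t)_{t\in[0,T]}$ of subalgebras, with $M_0=\mathbb C$ and $M_T=M$, admitting $\varphi$-preserving conditional expectations $E_t$. No continuity in $t$ is imposed. For a faithful state $\psi$, put $\psi_t=\psi\circ E_t$. We call
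$$\{t\in[0,T]:\psi_t\in\mathcal E(\varphi)\}$$
the *connection set*. In the commutative case, a connection set containing $T$ is all of $[0,T]$, by Proposition 4.15 of [12].

**Example 4.8.** Let $\varphi=\hat1$ on the spin chain, and put $\alpha=\log(1/\lambda)$. Divide the sites into blocks of sizes $n_j=3^j$, $j\ge1$. Let $N_j$ count the ones in block $j$, and let $V_j$ flip all its spins. Define
$$h=\sum_j2^{-j}V_j,\qquad\psi=\varphi^h/\varphi^h(1)\in\mathcal B(\varphi).$$
By the continuity in (S3), $\psi$ is the product of the block states with densities proportional to $\exp(-\alpha N_j+2^{-j}V_j)$. The projections $e_j=1_{\{N_j>n_j/2\}}$ satisfy
$$\varphi(e_j)\le e^{-c3^j},\qquad\psi(e_j)\ge c\,36^{-j}.\tag{5}$$

The first bound is Hoeffding's inequality. For the second, consider the span of a configuration and its flip, the latter in the range of $e_j$. Up to a scalar, the exponent acts there as
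$$\begin{pmatrix}g&2^{-j}\\2^{-j}&-g\end{pmatrix},\qquad0<g\le\alpha n_j/2.$$
With $\varrho^2=g^2+4^{-j}$, the second vector has conditional weight $\frac12(1-\frac g\varrho\tanh\varrho)\ge4^{-j}/(4\varrho^2)$. This proves (5).

This one pair of states produces every possible connection set.

**Theorem 4.9.** *Let $G\subseteq[0,T]$ contain $0$ and $T$. The following statements are equivalent:*

(i) *$G$ is the connection set for some faithful states and some filtration of an algebra with separable predual;*

(ii) *$G=F\setminus Z$, where $F$ is an $F_\sigma$ set and $Z$ is countable;*

(iii) *$G$ is the connection set for the states of Example 4.8 and some filtration.*

*Proof.* (i) ⇒ (ii). Let $S_t$ denote the relative entropy of restrictions to $M_t$. For $k\ge1$, let $G_k$ be the set of $t$ such that, for all $\omega$,
$$S_t(\omega\|\varphi)\le k(S_t(\omega\|\psi)+1),\qquad S_t(\omega\|\psi)\le k(S_t(\omega\|\varphi)+1).$$
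By (S2), $G=\bigcup_kG_k$.

The subspaces $\overline{M_t\xi_\varphi}$ increase in a separable Hilbert space, so they are left continuous outside a countable set of times. At a time $t$ of left continuity, $E_s(x)\to x$ strongly as $s\uparrow t$, for every $x\in M_t$. Thus $M_t$ is generated by the earlier algebras. If such a $t$ is a limit from the left of points of $G_k$, then $t\in G_k$ by (S1).

Only countably many points of $\overline{G_k}$ fail to be limits of $G_k$ from the left. Therefore $\overline{G_k}\setminus G_k$ is countable, and we take $F=\bigcup_k\overline{G_k}$.

(ii) ⇒ (iii). We may assume $Z\subseteq(0,T)$. Write $[0,T]\setminus F=\bigcap_nU_n$, with decreasing open sets $U_n\subseteq(0,T)$. Write each $U_n$ as a countable union of compact intervals, covering every point at most twice. List all these intervals, together with infinitely many copies of each singleton of $Z$, as $I_1,I_2,\dots$. Then
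$$t\notin G\iff t\in I_j\text{ for infinitely many }j.$$

Let $M_t$ be generated by the following subalgebras of the blocks. In block $j$, take the scalars before $I_j$, the diagonal matrices during $I_j$, and all matrices after $I_j$. If the list is finite, the remaining blocks are trivial before $T$ and full at $T$. Products of the block expectations give the $E_t$.

Suppose that $t$ lies in finitely many $I_j$. Then $\psi_t$ is the normalized perturbation of $\varphi$ by a subseries of $\sum2^{-j}V_j$ plus finitely many diagonal matrices. Hence $\psi_t\in\mathcal B(\varphi)$.

If $t\in I_j$, then $\psi_t$ is diagonal on block $j$. So $\omega_j=\psi_t(e_j\cdot e_j)/\psi(e_j)$ is a state dominated by $\psi_t/\psi(e_j)$, and $\omega_j(e_j)=1$. By (S1) and (5),
$$S(\omega_j\|\psi_t)\le Cj,\qquad S(\omega_j\|\varphi)\ge c\,3^j.$$
If this happens for infinitely many $j$, then $\psi_t\notin\mathcal E(\varphi)$.

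The implication (iii) ⇒ (i) is immediate. ∎

### 4.3. The role of the type and of commutativity

We first show that assumption (a) of Theorem 4.4 is exactly what is needed for the result to hold at every $p$. The following lemma is proved in the Appendix.

**Lemma 4.10.** *Suppose that $A$ is infinite dimensional and that $\mathcal R$ is not of type III$_\lambda$ for any $\lambda>0$. Then there are $p\in\mathcal P$, $\kappa>0$ and a partition $(Z_n)_{n\ge0}$ into non-null sets such that, for $n\ge1$, $P(Z_n)=\kappa e^{-n}$ and*
$$|c_p(y,x)|\ge e^n\quad\text{for a.e. }(y,x)\in\mathcal R\text{ with }x\in Z_n,\ y\notin Z_n.$$

**Theorem 4.11.** *Let $M=L(\mathcal R)$, with $A$ infinite dimensional. The following statements are equivalent:*

(i) *$\mathcal R$ is of type III$_\lambda$ for some $0<\lambda\le1$;*

(ii) *$\mathcal E(\hat p)|_A=\mathcal D_1(p)$ for every $p\in\mathcal P$;*

(iii) *$\mathcal B(\hat p)|_A=\mathcal D_2(p)$ for every $p\in\mathcal P$.*

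*Proof.* By Theorem 4.4, (i) implies (ii) and (iii). Each of these implies $\mathcal D_2(p)\subseteq\mathcal E(\hat p)|_A$ for all $p$. We disprove this inclusion when (i) fails.

Take $p$ from Lemma 4.10, and let $q$ be proportional to $e^n(n+1)^{-4}p$ on $Z_n$. Then $q\in\mathcal D_2(p)$. Put $\varphi=\hat p$, suppose that $\psi\in\mathcal E(\varphi)$ extends $q$, and write $\xi=\xi_\psi$.

Since $\int|\log\tau|\,dm\le S(\psi\|\varphi)+2<\infty$, we have $\|\Delta_{\varphi,\psi}^{-it}\xi-\xi\|^2\le C|t|$. The vector $\Delta_{\varphi,\psi}^{-it}\xi$ represents $\psi\circ\sigma_t^\varphi$, whose vector in the natural cone is $\Delta_\varphi^{-it}\xi$. By the Powers–Størmer inequality,
$$\|\Delta_\varphi^{-it}\xi-\xi\|^2\le\|\psi\circ\sigma_t^\varphi-\psi\|\le C|t|^{1/2}.$$
The mean of $|e^{ity}-1|^2$ over $t\in[0,2/L]$ is at least $1$ when $|y|\ge L$. Hence
$$\|1_{\{|c_p|\ge L\}}\,\xi\|^2\le CL^{-1/2}.\tag{6}$$

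Let $z_n=1_{Z_n}$, and let $\omega_n$ be the state of the unit vector $Jz_nJ\xi/Q(Z_n)^{1/2}$. Then $\omega_n\le\psi/Q(Z_n)$, so $S(\omega_n\|\psi)=O(\log n)$. By Lemma 4.10 and (6), $\omega_n(1-z_n)\le Cn^4e^{-n/2}$. For large $n$ it follows that
$$S(\omega_n\|\varphi)\ge\omega_n(z_n)\log(1/P(Z_n))-\log2\ge n/2.$$
This contradicts $\psi\prec\varphi$. ∎

Finally, we show that Theorem 4.5 does not extend to a noncommutative subalgebra in place of $A$. We use an approximation argument in the spirit of Donald [3].

**Lemma 4.12.** *If $S(\psi\|\varphi)<\infty$, there are states $\omega_n\le C_n\varphi$ which converge to $\psi$ in norm and satisfy $\sup_nS(\omega_n\|\varphi)<\infty$.*

*Proof.* On the self-adjoint part of $M_*$, let $f$ equal $S(\cdot\|\varphi)$ on states dominated by a multiple of $\varphi$, and $+\infty$ elsewhere. It is convex and $\sigma^\varphi$-invariant.

Given $h=h^*\in M$, let $h_n$ be Gaussian averages of $\sigma_t^\varphi(h)$ converging $\sigma$-weakly to $h$. They are entire analytic. By invariance and (S3), the convex conjugate of $f$ satisfies
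$$f^*(h)\ge f^*(h_n)=\log\varphi^{h_n}(1)\ge\psi(h_n)-S(\psi\|\varphi).$$
Letting $n\to\infty$ gives $f^{**}(\psi)\le S(\psi\|\varphi)$. The claim follows because $f^{**}$ is the lower semicontinuous envelope of $f$. ∎

**Counterexample 4.13.** On $\ell^2(\mathbb N_0)$, let $K\ge0$ be the operator of the closed form
$$\mathfrak k(x)=\sum_{k\ge0}2^k\,|2^{k+1}x_{k+1}-2^kx_k|^2$$
on its maximal domain. The Cauchy–Schwarz inequality gives
$$\sum_k2^k|x_k|^2\le8(\|x\|^2+\mathfrak k(x)),\tag{7}$$
$$|x_k|^2\le2\cdot8^{-k}\,\mathfrak k(x)\quad\text{if }\lim_i2^ix_i=0.\tag{8}$$
By (7) and the min–max principle, $e^{-K/2}$ is of trace class. Consider the faithful density operators $\rho\propto\operatorname{diag}(e^{-k^2})$ and $\rho'\propto e^{-K}$.

By (7), $\sum k^2\rho'_{kk}<\infty$, so $S(\rho'\|\rho)<\infty$. The $k$th basis vector has $\mathfrak k\le2\cdot8^k$, so $S(\rho\|\rho')<\infty$ as well. We claim that no algebra containing $B(\ell^2)$ carries connected extensions $\varphi,\psi$ of $\rho,\rho'$.

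Otherwise, take $\omega_n$ from Lemma 4.12. By connection, $S(\omega_n\|\psi)$ is bounded. The restrictions of $\omega_n$ to $B(\ell^2)$ have densities $\rho_n\le C_n\rho$ converging to $\rho'$. By (S1) and the Gibbs inequality for truncations of $K/2$, the sequence $\operatorname{Tr}\rho_nK$ is bounded.

Every eigenvector $x$ of $\rho_n$ with nonzero eigenvalue satisfies $|x_k|^2=O(e^{-k^2})$, so (8) applies to it. Thus $(\rho_n)_{kk}\le C8^{-k}$ uniformly in $n$, and $\rho'_{kk}\le C8^{-k}$. But the vector $(2^{-k})_k$ lies in the kernel of $K$, which gives $\rho'_{kk}\ge c\,4^{-k}$. This is a contradiction.

## Appendix

*Proof of Lemma 4.2.* We use the usual exhaustion argument. By the definition of the type through the ratio set, there is $\delta>0$ with the following property. For every $n\in\mathbb Z$, every non-null set contains the domain and range of a non-null partial transformation with $|c_p-n\delta|<1$.

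Fix $y\in\mathbb R$ and two non-null sets. By ergodicity, some partial transformation maps a non-null part of the first into the second. After shrinking its domain, its cocycle is within $1$ of a constant. Precomposing with one of the transformations above, we may arrange that $|c_p-y|\le\delta+2$.

Now take $y=\log(P(B')/P(B))-\delta-3$. Choose a maximal family of such maps from parts of $B$ into $B'$, with disjoint domains and disjoint ranges. The family is countable, and its ranges have total measure at most $P(B')/e$. By maximality, its domains cover $B$ up to a null set.

We obtain an injection $B\to B'$ satisfying the required bound with $C=2\delta+5$. By symmetry there is such an injection $B'\to B$. After discarding a saturated null set, the Schröder–Bernstein construction gives a Borel bijection $B\to B'$. It agrees piecewise with the first injection or the inverse of the second, so it satisfies the same bound. ∎

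*Proof of Lemma 4.10.* Suppose first that $\mathcal R$ preserves a $\sigma$-finite measure $\eta$ equivalent to $\mu$. If $P$ is proportional to $f\cdot\eta$, then $c_p(y,x)=\log f(y)-\log f(x)$.

If $\eta$ is atomless, put $f_0=1$. Choose disjoint non-null sets $Z_n$, $n\ge1$, with non-null complement $Z_0$, so small that $f_n=e^{-n}/\eta(Z_n)$ satisfies $\log(f_n/f_{n-1})\ge e^n$. Let $f=f_n$ on $Z_n$ for $n\geq1$, and let $f$ be integrable with values in $(0,1]$ on $Z_0$.

Otherwise, by ergodicity, $\eta$ is a multiple of counting measure on an infinite set. Partition this set into finite sets $Z_n$, $n\geq0$, so large that $f_n=e^{-n}/\eta(Z_n)$ satisfies $\log(f_{n-1}/f_n)\ge e^n$. Let $f=f_n$ on $Z_n$. In both cases the conclusion follows.

It remains to treat type III$_0$, where $\mu$ is atomless. We use the associated flow $(\theta_t)$ on a probability space $(\Omega,\nu)$; see Krieger [8] and [4, 14]. In this type it is nonsingular, ergodic and conservative, and all its orbits are null. There is a Borel map $\pi:\mathcal X\to\Omega$ which pulls back invariant conull sets to conull sets and satisfies
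$$\pi(y)=\theta_{c_1(y,x)}\pi(x)\quad\text{for a.e. }(y,x)\in\mathcal R.$$
By Varadarajan's theorem [15, Theorem 2.1.19], we may take the flow to be continuous on a compact metric space.

Let $B$ be a closed ball shrinking to a point of the support of $\nu$. Then $\theta_{[-L,L]}B$ decreases to an orbit segment, which is null. We can therefore choose non-null closed balls $B_n$, $n\ge0$, such that for $n\geq1$
$$\nu(\theta_{[-e^n,e^n]}B_n)<2^{-n-1}\min_{k<n}\nu(B_k).$$
Let $W_k$ be a non-null compact subset of $B_k\setminus\bigcup_{n>k}\theta_{[-e^n,e^n]}B_n$. For $k\ne n$, the set $\theta_tW_n$ can meet $W_k$ only if $|t|>e^{\max(k,n)}$.

For $n\ge1$, let $t_n(x)$ be the first time $t\ge0$ with $\theta_t\pi(x)\in W_n$. Let $t_0(x)$ be the last time $t\le0$ with $\theta_t\pi(x)\in W_0$. By conservativity and ergodicity, these Borel functions are finite a.e.

Since $\mu$ is atomless, $e^{t_n}\ge1$ for $n\geq1$, and $\sum_{n\ge1}e^{-n}<1$, we can choose successively disjoint sets $Z_n$ with
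$$\int_{Z_n}e^{t_n}d\mu=e^{-n},\qquad n\ge1.$$
Their complement $Z_0$ is non-null. Let $p=\kappa e^{t_n}$ on $Z_n$, $n\ge0$, where $\kappa$ is the normalizing constant. For related points $x\in Z_n$ and $y\in Z_k$,
$$\theta_{t_k(y)}\pi(y)=\theta_{c_p(y,x)}\big(\theta_{t_n(x)}\pi(x)\big).$$
The point on the left lies in $W_k$, and the point in parentheses lies in $W_n$. Hence $|c_p(y,x)|>e^n$ whenever $k\ne n$. ∎
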